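# Tight Error Rates for Early Stopping in Lifted Belief Propagation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lifted belief propagation (BP) saves work by grouping variables that behave identically. Early stopping halts the construction of these groups after $k$ rounds. Singla, Nath, and Domingos (2014) bounded the resulting error in terms of message discrepancies measured at run time. Their bound gives no rate in $k$, and for strong interactions it stays large even when the discrepancies vanish. We prove rates that do not depend on the number of variables. They apply to models with positive potentials and bounded arity and interaction strength per variable. They concern the lifted fixed point of least Bethe free energy, and they are averaged over variables. For every such model, the ground BP residuals, measured in relative entropy, have a bounded sum over all levels. If BP satisfies the dynamic-range contraction condition at rate $1-\eta$, the error in the marginals decays as $e^{-\Omega(k\sqrt\eta)}$. For attractive binary pairwise models with arbitrary evidence and no contraction assumption, the error relative to the ground Bethe optimum, integrated over a uniform bias, is $O(1/k)$. Examples show that all three rates are tight, the second up to the constant in the exponent.

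## 1 Introduction

Relational models often contain many variables that play the same role. Lifted BP (Singla and Domingos 2008) finds them by *lifted network construction* (LNC), which repeatedly splits groups of variables according to their neighborhoods. Evidence tends to destroy exact symmetry, so LNC may end with almost the whole ground network. *Early stopping* (Nath and Domingos 2010; Singla, Nath, and Domingos 2014) keeps the network obtained after $k$ rounds and averages its edge counts. The basic question is how the error depends on $k$.

Theorem 1 of Singla, Nath, and Domingos (2014) gives a partial answer. It measures the discrepancy between the messages at levels $k$ and $k+1$, and propagates it through the dynamic-range recursion of Ihler, Fisher, and Willsky (2005). The result is an interval for each ground BP marginal. However, the theorem does not say that the discrepancy becomes small. Moreover, when interactions are strong the recursion has a positive limit even with zero discrepancy, so the interval does not shrink.

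In this paper, we analyze early stopping as minimization of the Bethe free energy over a growing sequence of subspaces. The gradient at a level-$k$ solution is orthogonal to the level-$k$ subspace and lies in the next one. We obtain three results for the lifted fixed points of least free energy. All assume positive potentials, and their constants depend only on arity and on the total interaction strength at a variable.

1. **Arbitrary models.** The mean residuals of the lifted solutions in the ground BP equations have a bounded sum over all levels (Theorem 1). Thus all but $O(1/\epsilon)$ levels have residual at most $\epsilon$ in relative entropy.
2. **Contractive models.** If the dynamic-range recursion contracts at rate $1-\eta$ in the maximum norm, the mean error in the marginals decays as $e^{-\Omega(k\sqrt\eta)}$ (Theorem 2). The usual justification of early stopping compares level $k$ with $k$ steps of BP, for which contraction gives only $(1-\eta)^k$.
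3. **Attractive models.** For binary pairwise attractive models with evidence of both signs, the mean error relative to the ground Bethe optimum, integrated over a uniform bias, is at most $D/k$ (Theorem 3). Here $D$ is the largest total coupling at a variable, and it need not be small.

Theorem 4 gives matching lower bounds. It also shows that the third result fails without attractiveness, or without the integration over the bias.

Our bounds are known before inference is run, and they are averages over variables. The earlier bound is computed afterwards for each variable, and remains useful for that purpose. We study fixed points, and do not claim that any particular message schedule converges to them.

## 2 Related Work

Mooij and Kappen (2007) and Shi, Schonfeld, and Tuninetti (2010) sharpened the contraction estimates of Ihler, Fisher, and Willsky (2005). These analyses also give vanishing error only under a weak-interaction condition. Dembo and Montanari (2010) and Koehler (2019) go beyond it for attractive Ising models whose fields all have the same sign. On bounded-degree graphs, Koehler bounds the free energy error per variable after $k$ steps of ground BP by $O(k^{-1/2})$. Theorem 3 concerns the lifted optimum, allows fields of both signs, and controls marginals as well as free energy.

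Several approaches exploit approximate symmetry. Habeeb et al. (2017) use early-stopped partitions for MAP inference, and Gallo and Ihler (2018) obtain anytime upper bounds from coarse-to-fine refinement. Luttermann et al. (2025; 2026) replace potentials by nearby symmetric ones and bound the change in the distribution. Grohe et al. (2014) and Zhu and Chen (2026) show that running color refinement to completion reduces linear and convex programs exactly. To our knowledge, tight rates in the number of refinement rounds have not been given for lifted BP.

Our proofs use several known ideas. The variational view of BP is due to Yedidia, Freeman, and Weiss (2005). Welling and Teh (2001) optimized over node beliefs alone, and Shin (2012) used gradient descent to find approximate fixed points. Our convexity estimate is in the spirit of Heskes (2004) and Watanabe and Fukumizu (2011). The orthogonality argument in Theorem 2 follows the subspace methods of Nemirovski and Yudin (1983).

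Theorem 3 uses submodularity of the attractive Bethe free energy (Korč, Kolmogorov, and Lampert 2012; Weller and Jebara 2013). It also uses the passage from parametric submodular minimization to a convex problem (Chambolle and Darbon 2009; Bach 2019) and the excessive gap technique of Nesterov (2005). We prove the versions we need.

## 3 Graphical Models

After conditioning on the evidence, a model has $N$ variables with finite domains. Each variable $x$ has a positive unary potential $\pi_x$, normalized to sum to one. Each remaining factor $f$ is positive, has $r_f\ge2$ distinct arguments $nb(f)$, and is scaled so that $\max f=1$. This includes Markov logic networks with finite weights. Let

$$\rho_f=\frac{\max f}{\min f},\qquad r=\max_f r_f,\qquad W=\max_x\sum_{f\in nb(x)}\log\rho_f .$$

Thus $\rho_f$ is the squared dynamic range of $f$. We write $\operatorname{Avg}_x$ for $\frac1N\sum_x$, $H$ for entropy, and $\operatorname{osc}$ for the maximum of a function minus its minimum.

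The BP updates are

$$\mu_{fx}(a)\propto\sum_{\mathbf a:\,a_x=a}f(\mathbf a)\prod_{y\in nb(f)\setminus x}\mu_{yf}(a_y),\qquad \mu_{xf}\propto\pi_x\prod_{h\in nb(x)\setminus f}\mu_{hx}. \tag{1}$$

A *belief vector* $b$ assigns a distribution $b_x$ to each variable. Define

$$I_f(b)=\min_q\Big\{\mathrm{KL}\Big(q\,\Big\|\prod_{x\in nb(f)}b_x\Big)-\mathbb E_q\log f\Big\},$$

where $q$ ranges over joint distributions with marginals $b_x$. The Bethe free energy per variable, minimized over factor beliefs, is

$$\Phi(b)=\frac1N\Big(\sum_x\mathrm{KL}(b_x\|\pi_x)+\sum_fI_f(b)\Big).$$

Since $0\le I_f\le\log\rho_f$, we have $\Phi\ge0$ and $\Phi(\pi)\le W/2$.

The curvature of $I_f$ is controlled by

$$\lambda_f=(r_f-1)\frac{\rho_f-1}{\rho_f+1},\qquad \ell_f=(r_f-1)(\rho_f^2-1),\qquad L_f=\ell_f+\rho_f\ell_f^2 .$$

Put $L=\max_x\sum_{f\in nb(x)}L_f$. Because $\sum_{f\in nb(x)}(\rho_f^2-1)\le e^{2W}$, we have $L\le re^{2W}+r^2e^{5W}$.

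**Lemma 1.** *The function $I_f$ is continuous, and smooth at positive $b$. For positive $b$:*

*(a) The minimizer is $q\propto f\prod_x\mu_{xf}$ for positive functions $\mu_{xf}$ that are unique up to scale. Define $\mu_{fx}$ by the first update in (1). Then $b_x\propto\mu_{xf}\mu_{fx}$ and $\operatorname{osc}\log\mu_{fx}\le\log\rho_f$. Up to an additive constant, $\nabla_xI_f=-\log\mu_{fx}$.*

*(b) If each $\delta_x$ sums to zero, then*

$$-\frac{\lambda_f}{1+\lambda_f}\sum_{x\in nb(f)}\sum_a\frac{\delta_x(a)^2}{b_x(a)}\;\le\;\nabla^2I_f[\delta,\delta]\;\le\;L_f\sum_{x\in nb(f)}\|\delta_x\|_1^2 .$$

*Proof.* The function $I_f-\sum_xH(b_x)=\min_q\sum q\log(q/f)$ is the convex conjugate of

$$w\mapsto\log\sum_{\mathbf a}f(\mathbf a)\,e^{\sum_xw_x(a_x)}.$$

It is lower semicontinuous and convex on a polytope, hence continuous (Rockafellar 1970, Theorem 10.2). By exponential family duality (Wainwright and Jordan 2008, Chapter 3), at positive $b$ the minimizer has the stated form, the gradient is $(\log\mu_{xf})_x$, and the Hessian is the inverse covariance under $q$. Adding back the entropies gives the gradient in (a). The oscillation bound holds because $\mu_{fx}$ is a positive combination of slices of $f$.

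For (b), drop the subscript $f$ and put $\phi_x=\delta_x/b_x$. Work on the direct sum of the spaces of mean-zero functions in $L^2(b_x)$. Define $R=\mathrm{Id}+T$ by $\langle\phi,R\phi\rangle=\operatorname{Var}_q(\sum_x\phi_x)$. The diagonal blocks of $T$ vanish, and $T_{xy}$ is conditional expectation given $x$. Then

$$\nabla^2I[\delta,\delta]=\langle\phi,(R^{-1}-\mathrm{Id})\phi\rangle=-\langle\phi,T\phi\rangle+\langle T\phi,R^{-1}T\phi\rangle. \tag{2}$$

Every pair marginal of $q$ satisfies

$$q(a,a')\,q(e,e')\le\rho^2\,q(a,e')\,q(e,a'). \tag{3}$$

By (3), changing the value of $x$ changes the conditional odds of any event on $y$ by a factor of at most $\rho^2$. It therefore changes the conditional probability by at most $\tau=(\rho-1)/(\rho+1)$. So $T_{xy}$ and its adjoint $T_{yx}$ each shrink oscillation by the factor $\tau$. The eigenvalues of $T_{xy}T_{yx}$ are then at most $\tau^2$, so $\|T_{xy}\|\le\tau$ and $\|T\|\le\lambda$. Hence $R^{-1}\succeq\mathrm{Id}/(1+\lambda)$, which is the lower bound.

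For the upper bound, let $\nu$ be the product distribution proportional to $\prod_x\mu_{xf}$. Then $\alpha\nu\le q\le\rho\alpha\nu$ for some $\alpha>0$. Consequently

$$\operatorname{Var}_q\Big(\sum_x\phi_x\Big)\ge\alpha\sum_x\operatorname{Var}_\nu\phi_x\ge\rho^{-1}\sum_x\operatorname{Var}_q\phi_x ,$$

that is, $R^{-1}\preceq\rho\,\mathrm{Id}$.

Summing (3) and its reverse over $e,e'$ shows that $q(a,a')/(b_x(a)b_y(a'))$ lies in $[\rho^{-2},\rho^2]$. Since $\delta_y$ sums to zero,

$$\|(T\phi)_x\|_\infty\le(\rho^2-1)\sum_{y\ne x}\|\delta_y\|_1 .$$

Thus $|\langle\phi,T\phi\rangle|\le\ell\sum_x\|\delta_x\|_1^2$ and $\|T\phi\|^2\le\ell^2\sum_x\|\delta_x\|_1^2$. Substituting in (2) finishes the proof. □

For positive $b$, use the messages of Lemma 1 to define

$$\tilde b_x\propto\pi_x\prod_{f\in nb(x)}\mu_{fx},\qquad g_x=\log(b_x/\tilde b_x).$$

Up to an additive constant, $g_x=N\nabla_x\Phi$. The vector $b$ comes from a ground BP fixed point exactly when $b=\tilde b$.

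## 4 Lifted Belief Propagation

A level-$0$ *supernode* is a class of variables with the same domain and unary potential. A level-$k$ *superfeature* is a class of factors with the same table whose arguments, position by position, lie in the same level-$k$ supernodes. If a supernode fills several positions of a superfeature, each position is a separate link.

For a link $(X,F)$ and $x\in X$, let $n(x,F)$ count the factors in $F$ that have $x$ in that position. Level $k+1$ splits each supernode according to these counts. Our upper bounds remain valid if levels are split further, as can happen when evidence atoms are kept as nodes.

Early stopping at level $k$ replaces $n(x,F)$ by its average $n(X,F)$ over $X$. Lifted BP then uses the usual factor update together with

$$b_X\propto\pi_X\prod_{F\in nb(X)}\mu_{FX}^{\,n(X,F)},\qquad \mu_{XF}\propto b_X/\mu_{FX}. \tag{4}$$

Let $V_k$ be the set of belief vectors that are constant on level-$k$ supernodes. These sets are nested, and $\pi\in V_0$.

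**Lemma 2.** *(a) A positive $b\in V_k$ comes from a fixed point of level-$k$ lifted BP if and only if it is a stationary point of $\Phi$ on $V_k$. Equivalently, the average of $g_x$ over each supernode is a constant function.*

*(b) For such $b$, the vector $\tilde b$ lies in $V_{k+1}$. Both $\log(b_x/\pi_x)$ and $\log(\tilde b_x/\pi_x)$ have oscillation at most $W$, and*

$$\mathrm{KL}(b_x\|\tilde b_x)\ge\tfrac12e^{-W}\operatorname{Var}_{\pi_x}g_x. \tag{5}$$

*(c) The minimum of $\Phi$ on $V_k$ is attained, and every minimizer is positive.*

*Proof.* For $b\in V_k$, the messages of Lemma 1 depend only on the link. Hence $\tilde b_x\propto\pi_X\prod_F\mu_{FX}^{n(x,F)}$, which is constant on level-$(k+1)$ supernodes. Up to a constant, the average of $g_x$ over $X$ is

$$\log b_X-\log\pi_X-\sum_Fn(X,F)\log\mu_{FX}.$$

So stationarity is the first equation of (4), and Lemma 1 supplies the second. Conversely, at a lifted fixed point the distribution proportional to $f\prod\mu_{XF}$ has marginals $b_X$. The messages are therefore those of Lemma 1. This proves (a).

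The oscillation bounds follow from Lemma 1, since $\sum_Fn(X,F)\log\rho_F$ is an average of numbers that are at most $W$. For (5), let $b^s\propto b_xe^{-sg_x}$. Taylor's formula for $s\mapsto\log\mathbb E_{b_x}e^{-sg_x}$, which vanishes at $0$ and $1$, gives

$$\mathrm{KL}(b_x\|\tilde b_x)=\int_0^1(1-s)\operatorname{Var}_{b^s}g_x\,ds .$$

The oscillation bounds imply $b^s\ge e^{-W}\pi_x$, and (5) follows.

For (c), $\Phi$ is continuous on a compact set. Each $I_f$ is Lipschitz by Lemma 1(a), whereas entropy has infinite slope at the boundary. Moving a boundary point slightly toward $\pi$ therefore decreases $\Phi$. □

We call a minimizer of $\Phi$ on $V_k$ an *optimal level-$k$ fixed point*, and denote any choice of one by $b^k$. Lemma 2 also applies to the partition into single variables, which gives the optimal ground fixed points.

## 5 Approximate Lifting

### Arbitrary Models

Define the residual at level $k$ by

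$$\varepsilon_k=\operatorname{Avg}_x\mathrm{KL}(b^k_x\|\tilde b^k_x).$$

It measures how far the lifted solution is from satisfying the ground equations. Indeed, $b^k$ is an exact ground fixed point of the model in which each $\pi_x$ is multiplied by $b^k_x/\tilde b^k_x$.

At a fixed point, the dynamic range of this ratio is the discrepancy $\delta_{xf}$ of Singla, Nath, and Domingos (2014). By (5), $(\log\delta_{xf})^2\le e^W\mathrm{KL}(b_x^k\|\tilde b_x^k)/\min_a\pi_x(a)$. The next theorem thus controls the quantity that their bound takes as input.

**Theorem 1.** *For every model with positive potentials and every choice of optimal fixed points,*

$$\varepsilon_k\le(4L+2)\big(\Phi(b^k)-\Phi(b^{k+1})\big). \tag{6}$$

*Consequently,*

$$\sum_{k=0}^\infty\varepsilon_k\le(2L+1)W .$$

*In particular, at most $(2L+1)W/\epsilon$ levels have $\varepsilon_k>\epsilon$.*

*Proof.* Write $b=b^k$, and put $b'=b+\alpha(\tilde b-b)$ with $\alpha=1/(2L+1)$. By Lemma 2, $b'\in V_{k+1}$.

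Expand each $I_f$ around $b$ using Lemma 1. The linear terms, combined with the unary terms, give relative entropies with respect to $\tilde b$:

$$\Phi(b')-\Phi(b)\le\operatorname{Avg}_x\Big[\mathrm{KL}(b'_x\|\tilde b_x)-\mathrm{KL}(b_x\|\tilde b_x)+\frac{\alpha^2L}2\|\tilde b_x-b_x\|_1^2\Big].$$

Convexity gives $\mathrm{KL}(b'_x\|\tilde b_x)\le(1-\alpha)\mathrm{KL}(b_x\|\tilde b_x)$. Pinsker's inequality gives $\|\tilde b_x-b_x\|_1^2\le2\,\mathrm{KL}(b_x\|\tilde b_x)$. Therefore

$$\Phi(b^{k+1})\le\Phi(b')\le\Phi(b)-(\alpha-\alpha^2L)\varepsilon_k\le\Phi(b)-\tfrac\alpha2\varepsilon_k .$$

This is (6). Summing over $k$ and using $0\le\Phi(b^k)\le\Phi(\pi)\le W/2$ gives the rest. □

Intuitively, a large residual lets the next level lower the free energy, and the total possible decrease is bounded. The proof does not need global optimality. It applies to any sequence of lifted fixed points with $\Phi(b^0)\le\Phi(\pi)$ and $\Phi(b^{k+1})\le\Phi(b')$, such as one found by descent from these starting points.

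### Contractive Models

The dynamic-range recursion multiplies errors passing through $f$ by at most $\lambda_f$. It therefore contracts at rate $1-\eta$ in the maximum norm if

$$\sum_{h\in nb(x)\setminus f}\lambda_h\le1-\eta\qquad\text{for all }x\text{ and }f\in nb(x). \tag{7}$$

Under this condition, the error of early stopping decays on the scale $1/\sqrt\eta$ rather than $1/\eta$.

**Theorem 2.** *Suppose (7) holds with $0<\eta\le1$. Then ground BP has a unique fixed point $b^*$, and level-$k$ lifted BP has a unique fixed point $b^k$. With $Q=e^W\sqrt{8r(2L+1)/\eta}$,*

$$\operatorname{Avg}_x\mathrm{KL}(b^k_x\|b^*_x)\le\frac{rWQ}{2\eta}\,e^{-k/Q}.$$

*Proof.* We first show that $\Phi$ is strongly convex. Let $\lambda(x)=\sum_{f\in nb(x)}\lambda_f$. For $f\in nb(x)$, condition (7) gives $\lambda(x)+\eta\le1+\lambda_f\le r$. Hence

$$1-\sum_{f\in nb(x)}\frac{\lambda_f}{1+\lambda_f}\ge\frac{\eta}{\lambda(x)+\eta}\ge\frac\eta r .$$

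By Lemma 1(b),

$$\nabla^2\Phi[\delta,\delta]\ge\frac\eta r\operatorname{Avg}_x\sum_a\frac{\delta_x(a)^2}{b_x(a)}. \tag{8}$$

Together with Lemma 2, this proves uniqueness.

Put $e_j=\Phi(b^j)-\Phi(b^*)$, and define

$$\|\delta\|^2=\operatorname{Avg}_x\sum_a\frac{\delta_x(a)^2}{\pi_x(a)},\qquad\|g\|_*^2=\operatorname{Avg}_x\operatorname{Var}_{\pi_x}g_x .$$

These norms are dual for the pairing $\langle g,\delta\rangle=\operatorname{Avg}_x\sum_ag_x(a)\delta_x(a)$. On the segment from $b^*$ to $b^j$ we have $b_x\le e^W\pi_x$, by Lemma 2(b). Integrating (8) along this segment gives

$$e_j\ge\frac\eta r\operatorname{Avg}_x\mathrm{KL}(b^j_x\|b^*_x),\qquad e_j\ge\frac{\eta e^{-W}}{2r}\|b^j-b^*\|^2. \tag{9}$$

Let $g^j$ be the vector $g$ at $b^j$, with each $g^j_x$ centered under $\pi_x$. By Lemma 2, $g^j$ averages to zero on every level-$j$ supernode and is constant on level-$(j+1)$ supernodes. Since $\pi$ is constant on all supernodes, the vectors $g^0,g^1,\dots$ are mutually orthogonal for $\|\cdot\|_*$. Also $\langle g^j,b^j-b^i\rangle=0$ for $i\le j$. By convexity,

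$$e_j\le\langle g^j,b^j-b^*\rangle=\langle g^j,b^i-b^*\rangle\qquad(j\ge i).$$

Sum over $i\le j\le m$. Orthogonality, (5), (6) and (9) give

$$\sum_{j=i}^me_j\le\Big(\sum_{j=i}^m\|g^j\|_*^2\Big)^{1/2}\|b^i-b^*\|\le\sqrt{4e^W(2L+1)e_i}\,\sqrt{\frac{2re^We_i}\eta}=Qe_i .$$

The tails $E_i=\sum_{j\ge i}e_j$ therefore satisfy $E_i\le Q(E_i-E_{i+1})$. It follows that

$$e_k\le E_k\le(1-1/Q)^kQe_0 .$$

Now use $e_0\le W/2$ and the first inequality in (9). □

For fixed $r$ and $W$, it suffices to take $O(\eta^{-1/2}\log(1/(\eta\epsilon)))$ levels for mean error $\epsilon$. Replacing $\epsilon$ by $\epsilon/N$ gives error $\epsilon$ at every variable.

### Attractive Models

Now let all variables take values in $\{0,1\}$, and let all factors be pairwise with

$$J_f=\log\frac{f(0,0)f(1,1)}{f(0,1)f(1,0)}\ge0 .$$

The unary potentials are arbitrary. The standard image denoising model is of this kind. Put $D=\max_x\sum_{f\in nb(x)}J_f$.

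Such a model may have several phases of almost equal free energy, and distant evidence may decide between them. We therefore add a *bias* $t$, which multiplies every $\pi_x(1)$ by $e^t$. The bias does not change the lifted network. Identifying $b_x$ with $p_x=b_x(1)$, the free energy becomes $\Phi_t(p)=\Phi(p)-t\operatorname{Avg}_xp_x$, up to a term that does not depend on $p$.

**Theorem 3.** *Consider an attractive binary pairwise model and a level $k\ge1$. For each $t$, let $p(t)$ be any optimal ground fixed point, and let $\hat p(t)$ be any optimal level-$k$ fixed point. Then*

$$\int_{-\infty}^\infty\operatorname{Avg}_x|\hat p_x(t)-p_x(t)|\,dt\le\frac Dk. \tag{10}$$

*Moreover, for every $t$ and every $\omega>0$,*

$$\operatorname{Avg}_x|\hat p_x(t)-p_x(t)|\le\operatorname{Avg}_x\big[p_x(t+\omega)-p_x(t-\omega)\big]+\Big(\frac D{k\omega}\Big)^2, \tag{11}$$

*and $0\le\Phi_t(\hat p(t))-\Phi_t(p(t))\le D/k$.*

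*Proof.* We combine the problems for all $t$ into one convex problem, and then construct a good solution to it at level $k$.

*Step 1: the free energy as a cut function.* Write $\log f(a,a')=J_faa'+(\text{affine terms})$. Then $I_f$ is an affine function of $(p_x,p_y)$ plus

$$\bar I_f(p_x,p_y)=\min_q\{\mathrm{KL}(q\|b_xb_y)-J_fq(1,1)\}.$$

If $J_f=0$, this vanishes and we discard it. Otherwise the minimizing $q$ has cross-ratio $e^{J_f}>1$, and hence positive covariance. As in Lemma 1, the mixed derivative of $\bar I_f$ is the off-diagonal entry of the inverse covariance matrix. It is therefore strictly negative.

On the boundary, $q$ is forced to be a product. Thus $\bar I_f(0,p)=\bar I_f(p,0)=0$ and $\bar I_f(1,p)=\bar I_f(p,1)=-J_fp$. It follows that $-\bar I_f/J_f$ is the joint distribution function of a pair $(S_f,S'_f)$ with uniform marginals on $(0,1)$. The law of this pair depends only on $J_f$.

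Using $-2\xi\xi'=|\xi-\xi'|-\xi-\xi'$ for indicators $\xi,\xi'$, we obtain

$$N\Phi_t(p)=\text{const}+\sum_x\int_0^{p_x}(v_x(s)-t)\,ds+\sum_{f=(x,y)}\frac{J_f}2\,\mathbb E\big|\mathbf 1\{S_f\le p_x\}-\mathbf 1\{S'_f\le p_y\}\big|. \tag{12}$$

Here $v_x(s)=\log\frac s{1-s}-h_x$. The number $h_x$ collects the unary and affine terms, so it is constant on level-$1$ supernodes.

*Step 2: one convex problem.* By Step 1, $\Phi$ is submodular. If $p$ and $p'$ are minimizers at biases $t<t'$, then

$$\Phi_t(p\wedge p')+\Phi_{t'}(p\vee p')\le\Phi_t(p)+\Phi_{t'}(p')-(t'-t)\operatorname{Avg}_x(p_x-p'_x)_+ .$$

Optimality forces $p\le p'$. The same argument applies within $V_k$, which is closed under $\wedge$ and $\vee$. So $p_x(t)$ and $\hat p_x(t)$ are nondecreasing in $t$. Define their inverses

$$u^*_x(s)=\inf\{t:p_x(t)\ge s\},\qquad\hat u_x(s)=\inf\{t:\hat p_x(t)\ge s\}.$$

By Lemma 2(b), these differ from $\log\frac s{1-s}$ by bounded amounts, so they lie in $L^2(0,1)$.

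Let $\mathcal C$ be the closed convex cone of vectors $u=(u_x)$ of nondecreasing functions in $L^2(0,1)$, with $\|u\|^2=\sum_x\int u_x^2$. Let $\mathcal C_j$ consist of those that are constant on level-$j$ supernodes. Define

$$P(u)=\tfrac12\|u-v\|^2+\sum_{f=(x,y)}\frac{J_f}2\,\mathbb E|u_x(S_f)-u_y(S'_f)| .$$

For $u\in\mathcal C$, let $p^u_x(t)$ be the measure of $\{s:u_x(s)\le t\}$. Then $\mathbf 1\{s\le p^u_x(t)\}=\mathbf 1\{u_x(s)\le t\}$ for almost every $s$. For real numbers $a,a',v$ we have

$$\int|\mathbf 1\{a\le t\}-\mathbf 1\{a'\le t\}|\,dt=|a-a'|,\qquad\int_a^{a'}(v-t)\,dt=\tfrac12(a-v)^2-\tfrac12(a'-v)^2 .$$

Applying these to (12) gives, for $u,u'\in\mathcal C$,

$$P(u)-P(u')=N\int\big[\Phi_t(p^u(t))-\Phi_t(p^{u'}(t))\big]\,dt. \tag{13}$$

For almost every $t$, $p^{u^*}(t)=p(t)$ and $p^{\hat u}(t)=\hat p(t)$. Hence $u^*$ minimizes $P$ on $\mathcal C$, and $\hat u$ minimizes $P$ on $\mathcal C_k$.

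*Step 3: a good solution at level $k$.* We show that

$$P(\hat u)-P(u^*)\le\frac{ND^2}{2k^2}. \tag{14}$$

If $D=0$, then $\hat u=u^*=v$, so assume $D>0$.

Consider vectors $z=(z_f)$ of functions of two variables, with $\|z\|^2=\sum_f\frac{J_f}2\mathbb E\,z_f(S_f,S'_f)^2$. Let $\mathcal B$ be the set where every $|z_f|\le1$, and put $(Au)_f(s,s')=u_x(s)-u_y(s')$. Because $S_f$ and $S'_f$ are uniform, $\|A\|^2\le D$. Also $\|z\|^2\le ND/4$ on $\mathcal B$. Define

$$P_\theta(u)=\tfrac12\|u-v\|^2+\max_{y\in\mathcal B}\Big\{\langle Au,y\rangle-\frac\theta2\|y\|^2\Big\},$$

$$\Psi(z)=\min_{u\in\mathcal C}\Big\{\tfrac12\|u-v\|^2+\langle Au,z\rangle\Big\}.$$

Then $P\le P_\theta+\theta ND/8$, and $\Psi(z)\le P(u^*)$ for $z\in\mathcal B$.

The maximizer $y_\theta(u)$ is obtained by clipping $Au/\theta$ to $[-1,1]$. If $u\in\mathcal C_j$, it is constant on level-$j$ superfeatures.

The minimizer $u(z)$ is the projection of $v-A^*z$ onto $\mathcal C$, taken separately at each variable. If $z$ is constant on level-$j$ superfeatures, then $(A^*z)_x$ depends only on the counts $n(x,F)$. In that case $u(z)\in\mathcal C_{j+1}$.

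For $\bar u=u(\bar z)$, we have

$$-\frac D2\|z-\bar z\|^2\le\Psi(z)-\Psi(\bar z)-\langle A\bar u,z-\bar z\rangle\le0. \tag{15}$$

The right inequality follows by substituting $\bar u$ in $\Psi(z)$. The left follows from strong convexity in $u$ and $\|A\|^2\le D$.

Let $\theta_j=4D/(j(j+1))$. We construct $u_j\in\mathcal C_j$, and $z_j\in\mathcal B$ constant on level-$j$ superfeatures, such that

$$P_{\theta_j}(u_j)\le\Psi(z_j).$$

For $j=1$, take $u_1=v$ and $z_1=y_{\theta_1}(v)$. The inequality follows from (15) with $\bar z=0$, since $u(0)=v$ and $\theta_1\ge D$.

Given $u_j$ and $z_j$, put $\alpha=2/(j+2)$, so that $\theta_{j+1}=(1-\alpha)\theta_j\ge D\alpha^2$. Set

$$y=y_{\theta_j}(u_j),\qquad\bar z=(1-\alpha)z_j+\alpha y,\qquad\bar u=u(\bar z),$$

$$u_{j+1}=(1-\alpha)u_j+\alpha\bar u,\qquad y'=y_{\theta_{j+1}}(u_{j+1}),\qquad z_{j+1}=(1-\alpha)z_j+\alpha y' .$$

The new pair is at level $j+1$. Moreover,

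$$\begin{aligned}
P_{\theta_{j+1}}(u_{j+1})
&\le(1-\alpha)\Big[P_{\theta_j}(u_j)-\frac{\theta_j}2\|y'-y\|^2\Big]+\alpha\big[\Psi(\bar z)+\langle A\bar u,y'-\bar z\rangle\big]\\
&\le\Psi(\bar z)+\langle A\bar u,z_{j+1}-\bar z\rangle-\frac{\theta_{j+1}}{2\alpha^2}\|z_{j+1}-\bar z\|^2\\
&\le\Psi(z_{j+1}).
\end{aligned}$$

The first line uses convexity in $u$ and strong concavity in $y$. The second uses the induction hypothesis, the right side of (15), and $z_{j+1}-\bar z=\alpha(y'-y)$. The third uses the left side of (15).

It follows that $P(\hat u)\le P(u_k)\le P(u^*)+\theta_kND/8$, which proves (14).

*Step 4: the error bounds.* Strong convexity of $P$ and (14) give

$$\operatorname{Avg}_x\int_0^1(\hat u_x-u^*_x)^2\,ds\le D^2/k^2. \tag{16}$$

The area between two monotone graphs equals the area between their inverses. So (16) and the Cauchy–Schwarz inequality give (10).

Suppose $s$ lies strictly between $\hat p_x(t)$ and $p_x(t)$, but outside $[p_x(t-\omega),p_x(t+\omega)]$. Then $|\hat u_x(s)-u^*_x(s)|\ge\omega$. Chebyshev's inequality and (16) give (11).

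Finally, let $\Delta(t)=\Phi_t(\hat p(t))-\Phi_t(p(t))\ge0$. Each of its two terms is a minimum of affine functions of $t$ with slopes in $[-1,0]$, so $\Delta$ is $1$-Lipschitz. By (13) and (14), $\Delta(t)^2\le\int\Delta\le D^2/(2k^2)$. □

Inequality (11) applies to a single model. The mean error can stay large only if a small change of bias causes a large change in the ground solution itself.

## 6 Lower Bounds

### Networks

All our examples are built from a ring of $\Lambda$ layers, indexed modulo $\Lambda$. Each layer has two variables with values $\pm1$, where $+1$ is the state favored by positive bias. Each variable in layer $j$ is joined to each variable in layer $j+1$ by the factor $e^{\beta\sigma\sigma'}$, with layer $j$ in the first position. The variables in layer $0$ have unary potential proportional to $e^{h\sigma}$, and the others have uniform potentials. Thus $W=8|\beta|$ and $\lambda_f=\tanh|\beta|$. For $\beta>0$, $D=16\beta$.

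When $\Lambda\ge4(k+1)$, each of the layers $-k,\dots,k$ is a level-$k$ supernode. The remaining layers form one *far* supernode, which contains more than half of the variables. A *double ring* is the disjoint union of two rings with fields $h$ and $-h$. The far layers of both rings form a single supernode.

### Results

For binary models, the *mean error* of a belief vector is the average absolute difference between its marginals and those of an optimal ground fixed point.

**Theorem 4.** *There is an absolute constant $c>0$ for which the following hold. All the models are binary and pairwise, with $W\le8$.*

*(a) For each $K\ge0$, there is a model in which every choice of optimal fixed points has $\varepsilon_k\ge c/(K+1)$ for all $k\le K$.*

*(b) For each $k\ge0$ and $0<\eta\le1/2$, there is a model satisfying (7) in which every vector in $V_k$ has mean error at least $\frac18\eta^{3/2}e^{-6(k+1)\sqrt\eta}$.*

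*(c) For each $k\ge1$, there is an attractive model with $D=16$ in which, for every $|t|\le c/k$, every vector in $V_k$ has mean error at least $c$.*

*(d) For each $k\ge0$, there is a nonattractive model in which, for every $|t|\le c$, every vector in $V_k$ has mean error at least $c$.*

*Proof.* For parts (a), (c) and (d), we use $|\beta|=1$ and the coordinates $m_x=2p_x-1$. On one ring with $\beta=1$,

$$N\Phi_t=\text{const}+\sum_{(x,y)}\psi(m_x,m_y)-h\sum_{x\in\text{layer }0}m_x-\frac t2\sum_xm_x ,$$

where

$$\psi(m_x,m_y)=\min_q\{\mathrm{KL}(q\|b_xb_y)-\mathbb E_q\sigma\sigma'\}-\tfrac14\big(H(b_x)+H(b_y)\big).$$

For $\beta=-1$, the function $\psi(a,a')$ is replaced by $\chi(a,a')=\psi(a,-a')$.

The function $\psi$ is continuous, symmetric, and unchanged when both arguments are negated. Its mixed derivative is negative, as in Step 1 above. Hence $2\psi(a,a')>\psi(a,a)+\psi(a',a')$ for $a\ne a'$. Also

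$$\psi(0,0)=-\log\cosh1-\tfrac12\log2>-1=\psi(1,1).$$

So all minimizers of $\psi$ are diagonal and nonzero. Let $(m^\circ,m^\circ)$ be one, with value $\psi^*$. By compactness, there are $\gamma,\zeta\in(0,1)$ such that

$$\psi(a,a')\le\psi^*+\gamma\quad\Longrightarrow\quad aa'>0\ \text{ and }\ |a|,|a'|\ge\zeta. \tag{17}$$

Fix $h=\gamma/8$ in these three parts.

*Part (c).* Take a double ring with $\beta=1$ and $\Lambda=4(k+1)$, and let $|t|\le h\zeta/\Lambda$. On the ring with field $h$, compare an optimal ground solution with the constant vector $m^\circ$. This gives

$$\sum_{(x,y)}(\psi-\psi^*)\le4h+2\Lambda|t|<\gamma .$$

By (17), all the $m_x$ on this ring have the same sign and magnitude at least $\zeta$. If they were negative, negating them would lower $N\Phi_t$ by at least $4h\zeta-2\Lambda|t|>0$. So they are positive. By symmetry, $m_x\le-\zeta$ on the other ring.

A vector in $V_k$ gives the same value to the far variables of both rings. Its mean error is therefore at least $\zeta/4$.

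*Part (d).* Take one ring with $\beta=-1$ and $\Lambda=4(k+1)$, and let $|t|\le\gamma/4$. Comparison with the vector that alternates between $m^\circ$ and $-m^\circ$ gives

$$\sum_{(x,y)}(\chi-\psi^*)\le4h+2\Lambda|t|\le\gamma\Lambda .$$

So at most $\Lambda$ edges have $\chi>\psi^*+\gamma$. The far supernode contains $2\Lambda$ edges. By (17), at least $\Lambda$ of them have $|p_x-p_y|\ge\zeta$. Each variable lies on four edges and $N=2\Lambda$, so the mean error is at least $\zeta/8$.

*Part (a).* Take one ring with $\beta=-1$ and $\Lambda=4(K+1)$, and set $t=0$. Let $m_j$ be the value of $b^k$ on layer $j$. By Lemma 2(b), these values lie in a fixed compact subinterval of $(-1,1)$. The derivative of $N\Phi$ at a variable in layer $j$ is

$$G_j=2\partial_1\chi(m_j,m_{j-1})+2\partial_1\chi(m_j,m_{j+1})-h\mathbf 1\{j=0\}.$$

We claim that $\max_j|G_j|$ is bounded below by a positive constant, uniformly over $k\le K$ and the choice of $b^k$. Since $2G_j=g_x(+1)-g_x(-1)$ and $N=8(K+1)$, the claim and (5) prove (a).

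Suppose instead that $\max_j|G_j|\to0$ along a sequence of such solutions. We have $\partial_1\chi(0,0)=0$ and $\partial_1\partial_2\chi>0$. We also have $\partial_1^2\chi>0$, because (2) is nonnegative when only one $\phi_x$ is nonzero, and negative entropy is strictly convex. Therefore $\partial_1\chi(a,a)$ and $\partial_1\chi(0,a)$ are strictly increasing in $a$, and each vanishes only at $a=0$.

An interior layer of the far supernode now shows that the far value tends to $0$. If $j\ne0$ and $m_j,m_{j+1}\to0$, the formula for $G_j$ shows that $m_{j-1}\to0$. Hence $m_{k-i}\to0$ for every fixed $i\le k$, and likewise on the other side of layer $0$. Passing to a subsequence leaves two cases.

If $k$ is constant, then $m_{-1},m_0,m_1\to0$. So $G_0\to-h$, a contradiction.

If $k\to\infty$, fix $\ell$ and replace the values on layers $k-\ell+1,\dots,k$ by alternating $\pm m^\circ$. The new vector lies in $V_k$, and $N\Phi$ changes by at most

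$$-4(\ell-1)\big(\psi(0,0)-\psi^*\big)+8\operatorname{osc}\psi+o(1).$$

For large $\ell$ this is negative, contradicting optimality.

*Part (b).* Take a double ring with $\Lambda=4(k+1)$, $\tanh\beta=\tau=(1-\eta)/3$ and $h=\eta^{3/2}$. Condition (7) holds with equality.

Measure messages by half their log-odds. A factor maps an input $w$ to $\operatorname{artanh}(\tau\tanh w)$. On the ring with field $h$, BP started from zero increases to the unique fixed point. The map is at most $\tau w$ for $w\ge0$, so all inputs stay in $[0,h/\eta]=[0,\sqrt\eta]$. On this interval the map is at least $\tau'w$, where $\tau'=\tau(1-\eta/3)$.

The fixed point therefore dominates the limit of the linear recursion with slope $\tau'$, which converges because $3\tau'<1$. Let $U_x$ be the total field at $x$ in that limit. The linear messages satisfy $w_{xy}=\tau'(U_x-w_{yx})$, and so

$$w_{xy}=\frac{\tau'U_x-\tau'^2U_y}{1-\tau'^2}.$$

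By symmetry, $U_x$ depends only on the layer. Summing the incoming messages gives

$$(1+3\tau'^2)U_j=2\tau'(U_{j-1}+U_{j+1})\quad(0<j<\Lambda),\qquad U_0=U_\Lambda\ge h .$$

Thus $U_j=U_0\cosh(\kappa(\Lambda/2-j))/\cosh(\kappa\Lambda/2)$, where $\kappa>0$ satisfies

$$\frac{\kappa^2}2\le\cosh\kappa-1=\frac{(1-3\tau')(1-\tau')}{4\tau'}\le3\eta .$$

The last step uses $1-3\tau'\le4\eta/3$ and $\tau'\ge5/36$. Hence $\kappa\le3\sqrt\eta$, and every variable on this ring has

$$m_x\ge\tanh\big(he^{-\kappa\Lambda/2}\big)\ge\tfrac12\eta^{3/2}e^{-6(k+1)\sqrt\eta}.$$

The other ring has the opposite values. As in part (c), the mean error is at least one quarter of this bound. □

Part (a) shows that the rate $\min_{k\le K}\varepsilon_k=O(1/K)$ from Theorem 1 is tight for early stopping. Part (b) shows that the order $k\sqrt\eta$ of the exponent in Theorem 2 cannot be improved. Part (c) gives an $\Omega(1/k)$ lower bound for the integral in (10), and shows that no bound tending to zero holds uniformly at a fixed bias. Part (d) shows that Theorem 3 does not extend to arbitrary models. The last three parts apply to every method that returns one marginal per level-$k$ supernode.

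The rings with $\beta=1$ also illustrate the gain over the dynamic-range bound. Even with zero discrepancy, its recursion on these networks is $\nu\mapsto(\rho\nu^3+1)/(\rho+\nu^3)$, started at $\nu=\rho=e^2$. This map is increasing and has slope $3\tanh1>1$ at $\nu=1$. The bound therefore stays away from zero at every level. Theorem 3 bounds the integrated mean error on the same networks by $16/k$, whatever the length of the ring.

## 7 Conclusion

We determined how the worst-case mean error of early stopping depends on the number of LNC rounds, for optimal fixed points of models with positive potentials and bounded local interaction strength. Residuals are summable for every such model. Marginals converge at an accelerated exponential rate under contraction. In attractive binary pairwise models, they converge at rate $1/k$ after integrating over the bias. Open questions include the best dependence on $W$ in Theorems 1 and 2, extensions of Theorem 3 to larger domains and higher-order factors, and comparable rates for noise-tolerant hypercubes.

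## References

Bach, F. 2019. Submodular functions: From discrete to continuous domains. *Mathematical Programming* 175.

Chambolle, A., and Darbon, J. 2009. On total variation minimization and surface evolution using parametric maximum flows. *International Journal of Computer Vision* 84.

Dembo, A., and Montanari, A. 2010. Ising models on locally tree-like graphs. *Annals of Applied Probability* 20.

Gallo, N., and Ihler, A. 2018. Lifted generalized dual decomposition. In *Proc. of AAAI-18*.

Grohe, M.; Kersting, K.; Mladenov, M.; and Selman, E. 2014. Dimension reduction via colour refinement. In *Proc. of ESA-14*.

Habeeb, H.; Anand, A.; Mausam; and Singla, P. 2017. Coarse-to-fine lifted MAP inference in computer vision. In *Proc. of IJCAI-17*.

Heskes, T. 2004. On the uniqueness of loopy belief propagation fixed points. *Neural Computation* 16.

Ihler, A. T.; Fisher, J. W.; and Willsky, A. S. 2005. Loopy belief propagation: Convergence and effects of message errors. *Journal of Machine Learning Research* 6.

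Koehler, F. 2019. Fast convergence of belief propagation to global optima: Beyond correlation decay. In *Proc. of NeurIPS-19*.

Korč, F.; Kolmogorov, V.; and Lampert, C. H. 2012. Approximating marginals using discrete energy minimization. Technical report, IST Austria.

Luttermann, M.; Speller, J.; Gehrke, M.; Braun, T.; Möller, R.; and Hartwig, M. 2025. Approximate lifted model construction. In *Proc. of IJCAI-25*.

Luttermann, M.; Speller, J.; Braun, T.; Gehrke, M.; and Möller, R. 2026. Lifted model construction under approximate commutativity. arXiv:2608.24713.

Mooij, J. M., and Kappen, H. J. 2007. Sufficient conditions for convergence of the sum-product algorithm. *IEEE Transactions on Information Theory* 53.

Nath, A., and Domingos, P. 2010. Efficient lifting for online probabilistic inference. In *Proc. of AAAI-10*.

Nemirovski, A. S., and Yudin, D. B. 1983. *Problem Complexity and Method Efficiency in Optimization*. Wiley.

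Nesterov, Y. 2005. Excessive gap technique in nonsmooth convex minimization. *SIAM Journal on Optimization* 16.

Rockafellar, R. T. 1970. *Convex Analysis*. Princeton University Press.

Shi, X.; Schonfeld, D.; and Tuninetti, D. 2010. Message error analysis of loopy belief propagation for the sum-product algorithm. arXiv:1009.2305.

Shin, J. 2012. Complexity of Bethe approximation. In *Proc. of AISTATS-12*.

Singla, P., and Domingos, P. 2008. Lifted first-order belief propagation. In *Proc. of AAAI-08*.

Singla, P.; Nath, A.; and Domingos, P. 2014. Approximate lifting techniques for belief propagation. In *Proc. of AAAI-14*.

Wainwright, M. J., and Jordan, M. I. 2008. Graphical models, exponential families, and variational inference. *Foundations and Trends in Machine Learning* 1.

Watanabe, Y., and Fukumizu, K. 2011. Loopy belief propagation, Bethe free energy and graph zeta function. arXiv:1103.0605.

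Weller, A., and Jebara, T. 2013. Bethe bounds and approximating the global optimum. In *Proc. of AISTATS-13*.

Welling, M., and Teh, Y. W. 2001. Belief optimization for binary networks: A stable alternative to loopy belief propagation. In *Proc. of UAI-01*.

Yedidia, J. S.; Freeman, W. T.; and Weiss, Y. 2005. Constructing free-energy approximations and generalized belief propagation algorithms. *IEEE Transactions on Information Theory* 51.

Zhu, B., and Chen, Z. 2026. Exact instance compression for convex empirical risk minimization via color refinement. arXiv:2602.00437.
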